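\documentclass[12pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tTheta}{\tilde{\Theta}}
\newcommand{\hatg}{\hat{g}}
\newcommand{\Ttot}{T_{\mathrm{tot}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{Normalization and Saddle Points: A Short Proof of Fast Evasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normalized Gradient Descent (NGD) moves a fixed distance $\eta$ against the gradient in every round. \citet{levy} proved that, with periodic Gaussian perturbations, it approaches a local minimum of a strict-saddle function within $\tO(\eta^{-3/2})$ rounds. We give a short, self-contained proof of this theorem. Near a saddle we follow one scalar along one trajectory, and Jensen's inequality shows that the gradient norms cannot have a small sum. The ordinary descent inequality then gives the decrease in value. The same proof extends the range of learning rates from $\tO(1/d^2)$ to $\tO(1/d)$ and reduces the final error in value from $\tO(\eta)$ to $O(\eta^2)$.
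\end{abstract}

\section{Introduction}

Gradient Descent (GD) slows down near a saddle point because its steps shrink with the gradient. Normalized Gradient Descent (NGD) keeps the step length fixed, so it is a natural candidate for leaving saddles quickly. \citet{levy} made this precise for Saddle-NGD, a variant that adds Gaussian noise at regular intervals. On a strict-saddle function over $\reals^d$, with learning rate $\eta\le\tO(1/d^2)$, this method comes within distance $\tO(\sqrt\eta)$ of a local minimum, and within $\tO(\eta)$ of its value, after $\tO(\eta^{-3/2})$ rounds.

Most of the original proof is devoted to showing that the objective decreases near a saddle. It passes to a quadratic model, bounds every coordinate of the iterates in an eigenbasis of the Hessian, and compares the contributions of positive and negative eigenvalues at the first time the gradient crosses a threshold. This takes four auxiliary lemmas and two corollaries, with several inductions and case distinctions.

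We replace all six statements by one short lemma about the sum $S$ of the gradient norms $\|g_t\|$ between two noise injections. Normalization gives $S$ two roles.
\begin{itemize}
\item Round $t$ lowers the objective by about $\eta\|g_t\|$, so the total decrease is about $\eta S$.
\item Round $t$ multiplies the gradient's component along a direction of curvature $-\gamma$ by about $1+\gamma\eta/\|g_t\|$. By Jensen's inequality, $N$ such factors multiply to at least $(1+\gamma\eta N/S)^N$.
\end{itemize}
That component can never exceed $S$, so $S$ cannot be small. No other eigendirection needs to be examined, and the argument involves no escape time and no second trajectory.

We prove the theorem for the same algorithm and under the same assumptions, with a slightly stronger conclusion. In particular, since no errors are summed over coordinates, the number of rounds needed to reach the basin of a local minimum drops from $\tO(d^3)$ to $\tO(d^{3/2})$.

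\subsection{Related Work}

The strict-saddle property is due to \citet{ge}, who used it to analyze noisy GD. The closest work to ours is \citet{levy}, which contains the only earlier proof of the theorem that we know of. From it we take the recursion for the gradient along the most negative eigenvector, the use of the noise to seed this recursion, and the one-step estimates for the value and for the distance to a local minimum. All of these are derived again below. Our contribution is the lower bound on $S$ (Lemma~\ref{lem:saddle}) and the reduction of the global analysis to it. To pass from expected progress to a high-probability bound we use the multiplicative drift argument of \citet{djw} and \citet{dg}.

For unnormalized perturbed GD, the simplest analysis known to us is that of \citet{jin21}, which streamlines \citet{jin17}. It combines an ``improve or localize'' lemma with a coupling of two runs, and controls the nonlinear part of their difference by induction. Like them, we obtain the decrease near a saddle from the descent inequality. Their coupling does not apply directly to NGD, whose update map is discontinuous at saddles. We do not need it, and localization is automatic because the steps have fixed length. On the other hand, coupling gives their algorithm a polylogarithmic dependence on $d$, which we do not obtain for Saddle-NGD. Such a dependence is also achieved by the negative-curvature method of \citet{zhangli} and, for non-degenerate critical points, by the trust-region method of \citet{dragomir}.

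\citet{murray} bound the time that noiseless, continuous-time NGD spends near a non-degenerate saddle. They work with the rate of decrease of the objective, which equals the gradient norm; $\eta S$ is a discrete analogue of its integral. Their result does not cover discrete steps or singular Hessians.

\section{Setting and Assumptions}

We have access to exact gradients of a twice differentiable function $f:\reals^d\to\reals$. There are constants $B,\beta,\rho>0$ such that, for all $x,y\in\reals^d$,
\[
|f(x)|\le B,\qquad \|\nabla f(x)-\nabla f(y)\|\le\beta\|x-y\|,\qquad \|\nabla^2 f(x)-\nabla^2 f(y)\|\le\rho\|x-y\|.
\]
Norms are Euclidean for vectors and spectral for matrices. We also assume the following property.

\begin{definition}[Strict-saddle]\label{def:ss}
Let $\alpha,\gamma,\nu,r>0$. We call $f$ $(\alpha,\gamma,\nu,r)$-strict-saddle if every $x\in\reals^d$ falls under one or more of these cases:
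\begin{enumerate}
\item $\|\nabla f(x)\|\ge\nu$;
\item $\lambda_{\min}(\nabla^2 f(x))\le-\gamma$;
\item $\|x-x^*\|\le r$ for a local minimum $x^*$ such that $f$ is $\alpha$-strongly convex on the ball of radius $2r$ about $x^*$.
\end{enumerate}
\end{definition}

Decreasing $\alpha$ preserves this property, so we may assume that $\kappa:=\beta/\alpha\ge1$. In case 3 we have $\nabla f(x^*)=0$. Strong convexity and smoothness therefore give, for every $y$ in the ball,
\begin{equation}\label{eq:sc}
\nabla f(y)^\top(y-x^*)\ge\alpha\|y-x^*\|^2,\qquad \|\nabla f(y)\|\le\beta\|y-x^*\|.
\end{equation}

\section{The Saddle-NGD Algorithm and Main Results}

Algorithm~\ref{alg} is the method of \citet{levy}, with the convention that $\hatg_t=0$ when $g_t=0$.

\begin{algorithm}[ht]
\caption{Saddle-NGD \citep{levy}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: $x_0\in\reals^d$, learning rate $\eta$, noise level $\theta$, noise period $N_0$, horizon $\Ttot$
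\FOR{$t=0,\ldots,\Ttot-1$}
\STATE $g_t=\nabla f(x_t)$ and $\hatg_t=g_t/\|g_t\|$
\STATE Draw an independent $n_t\sim\mathcal N(0,I_d)$ if $N_0$ divides $t$; otherwise put $n_t=0$
\STATE $x_{t+1}=x_t-\eta\hatg_t+\theta n_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method calls for $N_0=\tTheta(\eta^{-1/2})$ and $\theta=\tTheta(\eta)$. Writing $L=\log_2(\nu/\eta)$, we make the explicit choice
\begin{equation}\label{eq:params}
N=\left\lceil\sqrt{\frac{\nu L}{\gamma\eta}}\,\right\rceil,\qquad N_0=N+2,\qquad R=\eta N_0,\qquad \theta=\frac4\gamma\left(4\rho R^2+\eta\right).
\end{equation}
The horizon is $\Ttot=KN_0$, where
\begin{equation}\label{eq:horizon}
K=K_1+K_2,\qquad K_1=\left\lceil\frac{12B}{\nu\eta}\ln\frac6\xi\right\rceil,\qquad K_2=\left\lceil\frac{4\kappa r}{R}\right\rceil,
\end{equation}
and $\xi$ is the permitted probability of failure.

\begin{theorem}\label{thm:main}
Let $f$ satisfy the assumptions of Section 2 and let $\xi\in(0,1)$. There is $\eta_{\max}=\tTheta(1/d)$ such that the following holds for all $\eta\in(0,\eta_{\max}]$ and $x_0\in\reals^d$. Algorithm~\ref{alg} with the parameters \eqref{eq:params} and \eqref{eq:horizon} runs for $\Ttot=\tO(\eta^{-3/2})$ rounds, and with probability at least $1-\xi$ there is a local minimum $x^*$ with
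\[
\|x_{\Ttot}-x^*\|\le2\kappa\eta\qquad\text{and}\qquad f(x_{\Ttot})-f(x^*)\le2\beta\kappa^2\eta^2.
\]
\end{theorem}

These bounds imply the bounds $\tO(\sqrt\eta)$ and $\tO(\eta)$ in the main theorem of \citet{levy}.

\textbf{Notation:} The symbols $O,\Omega,\Theta$ suppress factors polynomial in $\alpha,\beta,\gamma,\nu,r,\rho,B$ and their reciprocals. As in \citet{levy}, a tilde also suppresses powers of $\log(1/\eta)$, $\log d$ and $\log(1/\xi)$.

Our threshold satisfies $2\kappa\eta_{\max}\le r$, so taking $\eta=\eta_{\max}$ gives the following.

\begin{corollary}
With probability at least $1-\xi$, Saddle-NGD with $\eta=\eta_{\max}$ is within distance $r$ of a local minimum after $\tO(d^{3/2})$ rounds.
\end{corollary}

\section{Analysis Overview}

Divide the run into $K$ \emph{epochs} of $N_0$ rounds. Only the first round of an epoch is noisy. Call an epoch \emph{calm} if its noise vector $n$ satisfies $\theta\|n\|\le R/(4\kappa)$. The polygonal path through the iterates of a calm epoch has length at most $\eta N_0+R/(4\kappa)<2R$.

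We use the smallness of $\eta$ only through the following conditions:
\begin{gather}
\eta\le\nu/2,\qquad \gamma R\le\nu,\qquad 2R\le r,\qquad 2\kappa\eta\le r,\tag{C1}\label{c1}\\
\beta(\eta R+d\theta^2)\le\nu\eta/2,\tag{C2}\label{c2}\\
P(\text{a given epoch is not calm})\le\xi/(4K).\tag{C3}\label{c3}
\end{gather}
Since $R=\tTheta(\sqrt\eta)$ and $\theta=\tTheta(\eta)$, they hold for all $\eta$ up to some $\eta_{\max}=\tTheta(1/d)$. The arithmetic is in Appendix~\ref{app}.

The three lemmas below concern a single epoch $x_0,\ldots,x_{N_0}$ with a fixed starting point $x_0$. Put
\[
S=\sum_{t=0}^{N_0-1}\|g_t\|.
\]
First, an epoch makes progress whenever its gradients are large in total.

\begin{lemma}\label{lem:large}
If $P(S\ge\nu)\ge1/2$, then $\E f(x_{N_0})\le f(x_0)-\nu\eta/4$.
\end{lemma}

Second, a calm epoch that starts near a local minimum is drawn towards it.

\begin{lemma}\label{lem:local}
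If $x_0$ and $x^*$ are as in case 3 of Definition~\ref{def:ss} and the epoch is calm, then
\[
\|x_{N_0}-x^*\|\le\max\left\{\|x_0-x^*\|-\frac{R}{4\kappa},\ 2\kappa\eta\right\}.
\]
\end{lemma}

Third, negative curvature forces the gradients to be large in total.

\begin{lemma}\label{lem:saddle}
If $\lambda_{\min}(\nabla^2f(x_0))\le-\gamma$, then $P(S\ge\nu)\ge1/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $y_k=x_{kN_0}$, and let $\A$ be the set of points that fall under case 3. An epoch that starts outside $\A$ satisfies the hypothesis of Lemma~\ref{lem:large}. Indeed, in case 1 the first term of $S$ is already at least $\nu$, and case 2 is Lemma~\ref{lem:saddle}.

Let $\chi_k$ be the indicator that none of $y_0,\ldots,y_k$ lies in $\A$, and put $V_k=(f(y_k)+2B)\chi_k$. Then $\chi_{k+1}\le\chi_k$ and $B\chi_k\le V_k\le3B\chi_k$. Each epoch uses fresh noise, so Lemma~\ref{lem:large} gives
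\[
\E[V_{k+1}\mid y_0,\ldots,y_k]\le V_k-\frac{\nu\eta}{4}\chi_k\le e^{-\nu\eta/(12B)}\,V_k.
\]
Hence $P(\chi_{K_1}=1)\le\E V_{K_1}/B\le3e^{-K_1\nu\eta/(12B)}\le\xi/2$. By \eqref{c3} and a union bound, with probability at least $1-\xi$ all $K$ epochs are calm and $y_k\in\A$ for some $k\le K_1$.

On this event, let $x^*$ be the local minimum associated with $y_k$. Since $2\kappa\eta\le r$, Lemma~\ref{lem:local} keeps $y_{k+1},y_{k+2},\ldots$ within distance $r$ of $x^*$, and so applies to every remaining epoch. At least $K_2$ epochs remain, whence
\[
\|x_{\Ttot}-x^*\|\le\max\left\{r-\frac{K_2R}{4\kappa},\ 2\kappa\eta\right\}=2\kappa\eta.
\]
The bound on the value follows from $f(x)-f(x^*)\le\frac\beta2\|x-x^*\|^2$.
\end{proof}

\section{Analysis}

It remains to prove the three lemmas. We write $s_t=x_{t+1}-x_t=-\eta\hatg_t+\theta n_t$, and recall that $n_t=0$ for $0<t<N_0$.

\subsection{Large Gradients}

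\begin{proof}[Proof of Lemma~\ref{lem:large}]
Smoothness gives $f(x_{t+1})-f(x_t)\le g_t^\top s_t+\frac\beta2\|s_t\|^2$. Sum this over the epoch and take expectations. Since $g_t^\top\hatg_t=\|g_t\|$, $\E n_0=0$ and $\E\|n_0\|^2=d$, we obtain
\[
\E f(x_{N_0})-f(x_0)\le-\eta\,\E S+\frac\beta2\left(N_0\eta^2+d\theta^2\right)\le-\frac{\nu\eta}{2}+\frac{\nu\eta}{4}.
\]
The last inequality uses $\E S\ge\nu/2$ and \eqref{c2}.
\end{proof}

\subsection{Local Minimum}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $D_t=\|x_t-x^*\|$. Throughout the epoch $D_t<r+2R\le2r$, so \eqref{eq:sc} gives $\hatg_t^\top(x_t-x^*)\ge D_t/\kappa$. If $D_t\ge\kappa\eta$, then
\[
\|x_t-\eta\hatg_t-x^*\|^2\le D_t^2-\frac{2\eta D_t}{\kappa}+\eta^2\le D_t^2-\frac{\eta D_t}{\kappa}\le\left(D_t-\frac{\eta}{2\kappa}\right)^2.
\]
Otherwise $\|x_t-\eta\hatg_t-x^*\|\le D_t+\eta\le2\kappa\eta$. In both cases
\[
D_{t+1}\le\max\left\{D_t-\frac{\eta}{2\kappa},\ 2\kappa\eta\right\}+\theta\|n_t\|.
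\]
The noise term is at most $R/(4\kappa)$ at $t=0$ and vanishes afterwards. Iterating,
\[
D_{N_0}\le\max\left\{D_0+\frac{R}{4\kappa}-\frac{N_0\eta}{2\kappa},\ \ 2\kappa\eta+\frac{R}{4\kappa}-\frac{(N_0-1)\eta}{2\kappa},\ \ 2\kappa\eta\right\}.
\]
As $R=N_0\eta$ and $N_0\ge2$, the first entry equals $D_0-R/(4\kappa)$ and the second is at most $2\kappa\eta$.
\end{proof}

\subsection{Saddle Points}

\subsubsection*{Intuition}
For a quadratic, the gradient's component along a direction of curvature $-\gamma$ is multiplied by exactly $1+\gamma\eta/\|g_t\|$ in each noiseless round. For general $f$ there are additive errors, but over a whole calm epoch they total at most $4\rho R^2$. We chose $\theta$ so that the noise is likely to make the component exceed this total. All the errors can then be subtracted in advance, and what remains grows at least as fast as in the quadratic case.

\subsubsection*{Analysis}

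\begin{proof}[Proof of Lemma~\ref{lem:saddle}]
Let $H=\nabla^2f(x_0)$, and let $v$ be a unit vector with $Hv=-\lambda v$ and $\lambda\ge\gamma$. Put $u_t=v^\top g_t$ and $\eps_t=v^\top(g_{t+1}-g_t-Hs_t)$, so that
\begin{equation}\label{eq:rec}
u_{t+1}=u_t+\lambda\eta\,v^\top\hatg_t-\lambda\theta\,v^\top n_t+\eps_t.
\end{equation}
The path of a calm epoch has length at most $2R$, so along it the Hessian stays within $2\rho R$ of $H$. In such an epoch $|\eps_t|\le2\rho R\|s_t\|$, and therefore $\sum_{t=0}^N|\eps_t|\le4\rho R^2$.

By \eqref{eq:rec}, the variable $u_1-\eps_0$ is Gaussian with standard deviation $\lambda\theta$. Its density is at most $1/(2\gamma\theta)$, so $P(|u_1-\eps_0|<\gamma\theta/4)\le1/4$. Together with \eqref{c3}, this shows that with probability at least $1/2$ the epoch is calm and
\[
|u_1-\eps_0|\ge\gamma\theta/4=4\rho R^2+\eta.
\]
We prove that $S\ge\nu$ on this event. Subtract the future errors by setting
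\[
w_t=|u_t|-\sum_{j=t}^{N}|\eps_j|\qquad(1\le t\le N+1).
\]
Then $w_1\ge|u_1-\eps_0|-\sum_{j=0}^N|\eps_j|\ge\eta$. If $1\le t\le N$ and $w_t>0$, then $g_t\ne0$, and \eqref{eq:rec} reads $u_{t+1}=(1+\lambda\eta/\|g_t\|)u_t+\eps_t$. Consequently
\[
w_{t+1}\ge w_t+\frac{\lambda\eta}{\|g_t\|}|u_t|\ge\left(1+\frac{\gamma\eta}{\|g_t\|}\right)w_t>0.
\]
Since $N+1=N_0-1$, it follows that
\[
S\ge\|g_{N+1}\|\ge w_{N+1}\ge\eta\prod_{t=1}^N\left(1+\frac{\gamma\eta}{\|g_t\|}\right)\ge\eta\left(1+\frac{\gamma\eta N}{S}\right)^N.
\]
The last step is Jensen's inequality for the convex, decreasing function $z\mapsto\ln(1+\gamma\eta/z)$ on $(0,\infty)$, applied to the numbers $\|g_1\|,\ldots,\|g_N\|$, whose mean is at most $S/N$.

Now $\gamma\eta N/\nu\le1$ by \eqref{c1}, and $1+z\ge2^z$ for $z\in[0,1]$. If $S<\nu$, we would therefore get
\[
S\ge\eta\left(1+\frac{\gamma\eta N}{\nu}\right)^N\ge\eta\,2^{\gamma\eta N^2/\nu}\ge\eta\,2^L=\nu,
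\]
a contradiction.
\end{proof}

\section{Discussion}

Over a whole epoch, Saddle-NGD treats a point of negative curvature like a point of large gradient: with probability at least $1/2$, either one makes the gradient norms sum to at least $\nu$. One descent inequality thus handles both cases. The dimension enters only through the length of the noise vector, in \eqref{c2} and \eqref{c3}. We leave open whether a smaller noise level would give Saddle-NGD the polylogarithmic dependence on $d$ that is known for perturbed GD.

\appendix
\section{Proof of Conditions (C1)--(C3)}\label{app}

Put $m=d+\ln(1/\xi)$ and
\[
\eta_{\max}=\frac{c}{m\ln^2(2m)}=\tTheta(1/d),
\]
where $c\in(0,1)$ is a sufficiently small constant depending only on $\alpha,\beta,\gamma,\nu,r,\rho,B$. The implied constants below do not depend on $c$, and $1/c$ can be taken polynomial in these parameters and their reciprocals.

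Let $\eta\le\eta_{\max}$. For small $c$ we have $\eta\le\min\{1,\nu/2\}$, so $L\ge1$. Then \eqref{eq:params} and \eqref{eq:horizon} give
\[
N_0=\Theta\big(\sqrt{L/\eta}\big),\qquad R=\Theta\big(\sqrt{\eta L}\big),\qquad\theta=\Theta(\eta L),\qquad K=O\big(\eta^{-1}\ln(6/\xi)\big).
\]
In particular, $\Ttot=O\big(\eta^{-3/2}\sqrt L\,\ln(6/\xi)\big)$.

Set $\delta=m\eta L^2$ and write $\eta=a/(m\ln^2(2m))$ with $a\le c$. Since $L=O(\ln(2m)+\ln(1/a))$, we have $\delta=O(a\ln^2(2/a))=O(\sqrt c)$. Each of $\eta$, $R^2$ and $d\theta^2/\eta$ is $O(\delta)$, so \eqref{c1} and \eqref{c2} hold for small $c$.

Finally, a standard Gaussian vector $n\in\reals^d$ satisfies $\E e^{\|n\|^2/4}=2^{d/2}$. By Markov's inequality, an epoch fails to be calm with probability at most
\[
2^{d/2}\exp\left(-\frac{R^2}{64\kappa^2\theta^2}\right)=2^{d/2}\exp\big(-\Omega(mL/\delta)\big).
\]
Because $\ln(2^{d/2}\cdot4K/\xi)=O(mL)$, this is at most $\xi/(4K)$ for small $c$, which is \eqref{c3}. \qed

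\end{document}
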